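# The Price of Interpolation in Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well multitask representation learning recovers the representation in the main example of Maurer, Pontil and Romera-Paredes. There are $T$ noiseless half-space tasks in $\mathbb R^d$, with $n$ examples each, whose normals lie in a common $K$-dimensional subspace. For Gaussian inputs, the hinge loss, fixed $K\ge2$, $K<n\le d$ and $T\gtrsim d$, we prove matching upper and lower bounds for every margin parameter in $(0,1]$. With margin $1/n$ the error of the representation is of order $n^{-1}\sqrt{d/T}$. It tends to zero with the number of tasks, and for a fixed margin it does so even with two examples per task. If instead the method fits the data exactly, the maximum-margin solution has error of order $n^{-1}(d/T)^{1/K}(\ln (T/d))^{-(K-1)/K}$, and no solution with zero training error is worse in order. For $K\geq3$ interpolation is therefore polynomially harmful, although the labels contain no noise.

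## 1. Introduction

Multitask representation learning (MTRL) fits one feature map to many tasks, together with a separate predictor for each task. In learning-to-learn only the feature map is kept. Whatever it has lost cannot be recovered on later tasks, however many examples they provide.

Maurer, Pontil and Romera-Paredes (2016), henceforth MPR, prove general risk bounds for this method and apply them to half-spaces whose normals share a $K$-dimensional subspace of $\mathbb R^d$. After tuning the margin, they bound the error on a new task by a quantity of order

$$
(K^2d/T)^{1/4}+(K/n)^{1/4}.\tag{1}
$$

Their paper suggests two ways in which this might be improved. First, in their experiments the learned dictionary is close to the true one for small $n$ and large $T$, which the second term of (1) does not explain. Second, they note that realizable problems admit rates near $1/T$ which their technique does not easily reach. Since the example is noiseless, one may hope to obtain such a rate by letting the margin tend to zero and fitting all the labels.

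We show that the first improvement is real and the second is not. Both conclusions follow from a single formula for the error of the learned representation.

### 1.1 Previous Work

The bounds of Baxter (2000) and MPR for joint empirical risk minimization contain a term for the task-specific predictors, which does not vanish as $T$ grows. The general bounds of Even and Massoulié (2025) for convex losses have such a term too. It cannot be dismissed as an artifact, because optimizing over many nuisance parameters can make an estimator inconsistent (Neyman and Scott, 1948). For noiseless linear regression with one example per task, Even and Massoulié also prove recovery from a number of tasks exponential in $K$.

Spectral estimators avoid this term (Tripuraneni et al., 2021; Niu et al., 2024). The sharpest result we know for classification is that of Cai, Chakraborty and Kpotufe (2026). For fixed $K$ and well-spread tasks their rate is $\sqrt{d/(nT)}$, and they show it to be optimal in their model of noisy labels.

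Aliakbarpour et al. (2024) choose a representation which makes the training samples separable. For affine half-spaces and arbitrary distributions, they reach error $\epsilon$ with $K+2$ examples per task and $dK^2\,O(\epsilon^{-1}\ln(1/\epsilon))^{K+2}$ tasks. Alon et al. (2024) study the same principle for finite families of hypothesis classes.

### 1.2 Our Contributions

We give two-sided bounds for MTRL in the half-space example. They are sharp in $n$, $d$, $T$ and the margin, logarithms included. They show that the method is consistent for fixed $n$, and that a suitable margin improves on the spectral rate by a factor $\sqrt n$ when labels are noiseless.

We also find the exact rate of interpolation. To reach a representation error $\epsilon\ll1/n$, the maximum-margin solution needs

$$
T\asymp \frac{d}{(n\epsilon)^{K}\ln^{K-1}(1/(n\epsilon))}
$$

tasks, while margin $1/n$ needs $T\asymp d/(n\epsilon)^2$. An exponent growing with $K$, as in the upper bound of Aliakbarpour et al., thus occurs already for Gaussian inputs and uniformly distributed tasks.

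Our constants depend on $K$. The lower bounds concern MTRL, not arbitrary estimators.

### 1.3 Organization

Section 2 states the problem and the results. Section 3 studies the margin of a single task, which is the source of the exponent $K$ and of the logarithm. Section 4 proves the theorems, and Section 5 lists remaining questions.

## 2. Learning a Subspace from Half-spaces

Let $M\subset\mathbb R^d$ be an unknown subspace of dimension $K\ge2$. The task vectors $u_1,\dots,u_T$ are independent and uniform on the unit sphere of $M$. Task $t$ has $n$ independent standard Gaussian inputs $X_{ti}$, with labels $Y_{ti}=\operatorname{sgn}\langle u_t,X_{ti}\rangle$. We write $z_{ti}=Y_{ti}X_{ti}$.

For a margin $\tau\in(0,1]$, MTRL minimizes

$$
F(V)=\sum_{t=1}^T\ \min_{w\in V,\ |w|\le1}\ \sum_{i=1}^n\big(\tau-\langle z_{ti},w\rangle\big)_+\tag{2}
$$

over $K$-dimensional subspaces $V$. This is the method of MPR with orthonormal dictionaries, norm bound $1/\tau$, and the hinge loss of their experiments. In their normalization, with inputs of unit length, the norm bound corresponds to $B=\sqrt d/\tau$.

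Let $\alpha(u,V)$ be the angle between $u$ and $V$. The best half-space with normal in $V$ has error $\alpha(u,V)/\pi$ on task $u$. We define the *error of the representation* and its distance from $M$ by

$$
\mathcal E(V)=\frac1\pi\mathbb E_u\,\alpha(u,V),\qquad \Delta(V)=\|P_V-P_M\|,
$$

where $P_V$ is the orthogonal projection and the norm is the operator norm. For a suitable unit vector $e\in M$ we have $\Delta(V)|\langle u,e\rangle|\le\sin\alpha(u,V)\le\Delta(V)$. Hence

$$
\frac{\Delta(V)}{\pi K}\le\mathcal E(V)\le\frac{\Delta(V)}2,\qquad \frac{\Delta(V)^2}{K}\le\mathbb E_u\sin^2\alpha(u,V)\le\Delta(V)^2.\tag{3}
$$

Fix a confidence parameter $\delta\in(0,1)$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $K$ and $\delta$. The symbol $\asymp$ means equality up to such constants.

Let $\psi(x)=x\ln(e/x)$ for $x\le1$ and $\psi(x)=1$ for $x>1$, and put

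$$
N(y)=ny\,\psi(ny)^{K-1},\qquad R(y)=y\sqrt{\frac{d}{T\,N(y)}}.
$$

One may think of $N(y)$ as the number of examples per task which affect (2) at margin $y$. Since $\psi$ is nondecreasing and concave,

$$
L\,N(y)\le N(Ly)\le L^KN(y)\qquad(L\ge1).\tag{4}
$$

Define $\tau_*$ by $T\,N(\tau_*)=d$. Then $R(\tau_*)=\tau_*$, and for $T\ge2d$

$$
\tau_*\asymp\frac1n\Big(\frac dT\Big)^{1/K}\Big(\ln\frac Td\Big)^{-(K-1)/K}.
$$

### 2.1 The Error of Interpolating Representations

The margin of a subspace $V$ is $\min_t\max_{w\in V,|w|\le1}\min_i\langle z_{ti},w\rangle$. We say that $V$ *interpolates* if its margin is positive. The true subspace interpolates almost surely.

**Theorem 1.** *Let $K<n\le d$, $d\ge C_0$ and $T\ge C_0d$. With probability at least $1-\delta$:*

*(i) the largest margin of a subspace lies between $c\tau_*$ and $C\tau_*$;*

*(ii) every interpolating subspace has $\mathcal E(V)\le C\tau_*$;*

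*(iii) every subspace of largest margin has $\mathcal E(V)\ge c\tau_*$.*

Remarks:

1. For fixed $K$, the conditions cover the regime $K\ll n\ll d$, $T\gg K^2d$ singled out by MPR.
2. Interpolation does not depend on the lengths of the inputs. So the worst minimizer of the training error also has error $\asymp\tau_*$ for inputs uniform on the sphere.
3. The fast rate $d/T$ does appear, but it is the rate of $N(\Delta(V))$. A slightly wrong subspace rarely makes a sample inseparable, so interpolation is a weak constraint.

### 2.2 The Error at a Given Margin

**Theorem 2.** *Under the conditions of Theorem 1, let $\tau\in(0,1]$ and $\bar\tau=\max\{\tau,\tau_*\}$. With probability at least $1-\delta$, every minimizer of (2) satisfies*

$$
\mathcal E(V)\le C\,R(\bar\tau),
$$

*and some minimizer satisfies $\mathcal E(V)\ge c\,R(\bar\tau)$. If $\tau\ge\tau_*$, the lower bound holds for every minimizer.*

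The formula has three regimes.

| Margin | Order of the error |
|---|---|
| $1/n\le\tau\le1$ | $\sqrt{\tau d/(nT)}$ |
| $\tau_*\le\tau\le1/n$ | $n^{-1}\sqrt{d/T}\;(n\tau)^{1-K/2}\big(\ln\frac e{n\tau}\big)^{-(K-1)/2}$ |
| $\tau\le\tau_*$ | $n^{-1}(d/T)^{1/K}\big(\ln\frac Td\big)^{-(K-1)/K}$ |

For $K\ge3$ the best margin is of order $1/n$, independently of $T$, and gives error $\asymp n^{-1}\sqrt{d/T}$. For $K=2$ the comparison is reversed: interpolation beats margin $1/n$ by a factor $\sqrt{\ln(T/d)}$.

When $n\le K$, every fixed subspace interpolates almost surely. A fixed positive margin still identifies the right one.

**Theorem 3.** *Let $2\le n\le K$ and $\tau\in(0,1]$, and allow the constants to depend on $\tau$. If $d\ge C_0$ and $T\ge C_0d$, then with probability at least $1-\delta$ every minimizer of (2) has $\mathcal E(V)\le C\sqrt{d/T}$.*

Two examples are necessary, since for $n=1$ the distribution of the data does not depend on $M$.

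### 2.3 Comparison to Previous Bounds

The bound (1) holds for every distribution of tasks in $M$, and it uses the truncated hinge loss and spherical inputs. Our results use the uniform task distribution of the experiments in MPR, and Gaussian inputs. For $\tau\le c\tau_*$ the choice of loss is immaterial: by Theorem 1(i) both losses attain zero, and so they have the same minimizers.

Read as a bound on $\mathcal E$, (1) stops improving at $n^{-1/4}$. Theorem 2 shows that the representation itself has no such floor. For $K\ge3$ it also shows that no choice of margin improves the dependence $T^{-1/2}$ for all minimizers.

The bound (1) includes the cost of learning the new task from $n$ examples, while $\mathcal E$ does not. All margins $\tau\le1/n$ give $\mathcal E\le C/n$. The differences between them therefore matter when the new task has more examples than each training task.

## 3. The Margin of a Single Task

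For points $A=(a_1,\dots,a_n)$ in a $K$-dimensional Euclidean space, the minimax theorem gives

$$
m(A):=\min_{|w|\le1}\sum_i(\tau-\langle a_i,w\rangle)_+=\max_{\lambda\in[0,1]^n}\Big(\tau\sum_i\lambda_i-\Big|\sum_i\lambda_ia_i\Big|\Big),\tag{5}
$$

$$
\rho(A):=\max_{|w|\le1}\min_i\langle a_i,w\rangle=\operatorname{dist}(0,\operatorname{conv}A).
$$

Any minimizer $w$ and maximizer $\lambda$ in (5) form a saddle point. Thus $\lambda_i=1$ whenever $\langle a_i,w\rangle<\tau$, and $w$ is the direction of $\sum_i\lambda_ia_i$ whenever this sum is nonzero. Also $m(A)=0$ exactly when $\rho(A)\ge\tau$.

Fix a task $u$ and a subspace $V$ at angle $\alpha$. Write $P_Vz_i=(s_i,b_i)$ in an orthonormal basis of $V$ whose first vector is the direction of $P_Vu$ (arbitrary if $P_Vu=0$). The $b_i$ are standard Gaussian in $\mathbb R^{K-1}$ and independent of the $s_i$. For $\alpha=0$ the $s_i$ are half-normal. Otherwise they have density

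$$
q(s)=2\varphi(s)\Phi(s\cot\alpha)\le \exp\!\Big(-\frac{s_-^2}{2\sin^2\alpha}\Big),\tag{6}
$$

where $\varphi,\Phi$ are the normal density and distribution function. In particular $|s_i|$ is half-normal for every $\alpha$. The sample at angle $\alpha$ can therefore be generated from a sample at angle zero, by changing the sign of each $s_i$ independently with probability $\Phi(-s_i\cot\alpha)\le1/2$.

**Lemma 4.** *Let $a_i=(s_i,b_i)$, with independent $s_i\ge0$ whose densities are bounded by a constant, and independent standard Gaussian $b_i$. For all $y>0$,*

$$
\Pr\{\rho(A)\le y\mid s_1\}\le C\psi(ny)^{K-1},\qquad \Pr\{\rho(A)\le y\}\le C\,N(y).
$$

**Proof.** We may assume $ny\le1$. If $\rho(A)\le y$, some convex combination of at most $K+1$ points has norm at most $y$. Let $i$ carry its largest weight, divide by that weight, and put $y'=(K+1)y$. Then

$$
s_i\le y',\qquad\Big|b_i+\sum_{j\ne i}t_jb_j\Big|\le y',\qquad0\le t_j\le\min\{1,y'/s_j\},
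$$

with at most $K$ nonzero $t_j$. Let $v_j=\min\{1,y'/s_j\}b_j$ and $\ell_j=|v_j|\mathbf 1\{|v_j|>ny\}$. Then $b_i$ lies in the Minkowski sum of a ball of radius $Cny$ and the segments $[0,-v_j]$ with $j\neq i$ and $|v_j|>ny$. By Steiner's formula for zonotopes, this set has volume at most

$$
C\sum_{J\not\ni i,\ |J|\le K-1}(ny)^{K-1-|J|}\prod_{j\in J}\ell_j.\tag{7}
$$

Write $\psi=\psi(ny)\ge ny$. We have $\mathbb E[\ell_1\mid s_1]\le C$, and for $j\ne1$

$$
\mathbb E\ell_j\le C\,\mathbb E\Big[|b_j|\int_0^{(K+1)|b_j|/n}\min\{1,y'/s\}\,ds\Big]\le C\psi/n.
$$

By independence, the conditional expectation of (7) is at most $C\psi^{K-1}$ for $i=1$, and at most $C\psi^{K-2}$ for $i\ne1$. The vector $b_i$ has bounded density, and each index $i\neq1$ also requires the independent event $s_i\le y'$. The total probability is at most $C\psi^{K-1}+Cny\,\psi^{K-2}\le C\psi^{K-1}$.

The second claim follows from the first by a union bound, since $\rho(A)\ge\min_is_i$. ∎

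The following configurations show that these bounds are attained. Take $V=M$, so that $s_i=\langle z_i,u\rangle$, and let $e_1,\dots,e_{K-1}$ be the basis used for the $b_i$. Let $\eta$ be a small constant, fixed in Lemma 10, and put $\bar y=8y+\eta/n$.

We call example $i$ *critical at scale $y$* if $s_i\le y/4$ and there are other indices $j_1<\dots<j_{K-1}$, its *partners*, such that:

- $4y\le s_{j_k}\le\bar y$ and $|b_{j_k}-e_k|\le\eta$ for each $k$;
- all remaining examples have $s_j>\bar y$;
- $b_i=-\sum_kt_kb_{j_k}$, where $y/(8K)\le t_ks_{j_k}\le y/(4K)$.

A task has at most one critical example, and that example satisfies

$$
a_i+\sum_kt_ka_{j_k}=hu,\qquad0<h\le y/2,\qquad\sum_kt_k\le1.\tag{8}
$$

**Lemma 5.** *Let $n>K$, $y\le1$ and $ny\le C_1$, for any fixed $C_1$. Given any value $s_i\le y/4$, example $i$ is critical with probability $\asymp\psi(ny)^{K-1}$. The task has a critical example with probability $\asymp N(y)$.*

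**Proof.** The $\binom{n-1}{K-1}\asymp n^{K-1}$ choices of partners give disjoint events. The conditions on the $b_{j_k}$ and on the remaining examples have probability $\asymp1$. Given the partners, $b_i$ must lie in a parallelotope near the origin, of volume $\asymp\prod_k(y/s_{j_k})$. Integrating over each $s_{j_k}$ gives a factor $\asymp y\ln(\bar y/(4y))\asymp\psi(ny)/n$. This proves the first claim. Integrating over $s_i$ and summing over $i$ proves the second. ∎

We also need moment bounds at positive angles. Put

$$
\Lambda=\sum_i(2-s_i/\tau)_+,\qquad\Gamma=\sum_i\frac{\varphi(s_i\cot\alpha)}{\Phi(s_i\cot\alpha)},
$$

with $\Gamma=0$ for $\alpha=0$. In statements involving a parameter $L$, the constants may depend on $L$.

**Lemma 6.** *If $\sin\alpha\le L\tau$, then $\mathbb Ee^{\Lambda}\le e^{Cn\tau}$ and $\mathbb Ee^\Gamma\le e^{Cn\sin\alpha}$. If also $n\tau\le1$, then*

$$
\mathbb E\big[e^{\Lambda+\Gamma}\mathbf 1\{\rho(A)\le\tau\}\big]\le C\,N(\tau).
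$$

**Proof.** Let $\chi_1(s),\chi_2(s)$ be the summands of $\Lambda,\Gamma$. Both are at most $C(1+s_-/\sin\alpha)$. Moreover $\mathbb E\chi_1\le C\tau$ and $\mathbb E\chi_2=\int2\varphi(s)\varphi(s\cot\alpha)\,ds\le\sin\alpha$. Treating $s\ge0$ and $s<0$ separately and using (6), we get

$$
\mathbb Ee^{\chi_2}\le1+C\sin\alpha,\qquad\mathbb Ee^{2\chi_1+\chi_2}\le1+C\tau,\qquad q\,e^{2\chi_1+\chi_2}\le C.
$$

This gives the first two claims.

Let $A^+$ consist of the points $(|s_i|,b_i)$. Since $(s_i)_-\le\tau\Lambda$, we have $\rho(A^+)\le\rho(A)+2\tau\Lambda$. Splitting according to the integer part of $\Lambda$, we bound the last expectation by

$$
\sum_{k\ge0}e^{-k}\,\mathbb E\big[e^{2\Lambda+\Gamma}\mathbf 1\{\rho(A^+)\le(2k+3)\tau\}\big].
$$

The weight $e^{2\Lambda+\Gamma}$ has mean at most $C$. After reweighting by it, the $|s_i|$ are still independent with bounded densities. Lemma 4 and (4) bound the sum by $C\sum_ke^{-k}(2k+3)^KN(\tau)$. ∎

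## 4. Proofs of the Main Theorems

We write $N=N(\tau)$. An event is *likely* if the constants can be chosen so that it fails with probability at most $\delta/100$. Each theorem uses fewer than 100 such events, and $C_0$ is always chosen last.

By *internal data* we mean the $u_t$ and the projections $a_{ti}=P_Mz_{ti}$. The remainders $g_{ti}=z_{ti}-a_{ti}$ are standard Gaussian in $M^\perp$, independent of each other and of the internal data.

### 4.1 Tools

**(T1)** The convex hull of $K+1$ independent symmetric random vectors with densities in $\mathbb R^K$ contains the origin with probability $2^{-K}$ (Wendel, 1962).

**(T2)** For independent $X_i$ and a VC-subgraph class of dimension $v$ with envelope $H$,

$$
\mathbb E\sup_f\Big|\sum_i(f(X_i)-\mathbb Ef(X_i))\Big|\le C\Big(v\sum_i\mathbb EH(X_i)^2\Big)^{1/2}
$$

(van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). A class of sets defined by the signs of $K+1$ polynomials of degree $K$ in $dK$ parameters has $v\le Cd$ (Goldberg and Jerrum, 1995).

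**(T3)** Let $(X_V)$ be a continuous process on a metric space of diameter at most $2\theta$, whose $\epsilon$-covering numbers are at most $(C\theta/\epsilon)^{Cd}$. Suppose that

$$
\mathbb E\exp\frac{|X_V-X_{V'}|}{\sigma\operatorname{dist}(V,V')}\le1+p.
$$

For $x\ge d$, with probability at least $1-e^{-x}$, all centered increments of a sum of $T$ independent copies are at most $C\sigma\theta(\sqrt{pTx}+x)$. This is Bernstein's inequality combined with chaining (Dirksen, 2015, Theorem 3.5).

**(T4)** Let $G$ be a standard Gaussian $k\times l$ matrix, $\mathcal L$ a compact set of unit vectors in $\mathbb R^k$, and $x\in\mathbb R^k$. For standard Gaussian $g\in\mathbb R^l$ and $h\in\mathbb R^k$,

$$
\mathbb E\min_{\lambda\in\mathcal L}\big(|G^\top\lambda|-\langle\lambda,x\rangle\big)\ge\mathbb E|g|-\mathbb E\max_{\lambda\in\mathcal L}\langle\lambda,h+x\rangle
$$

(Gordon, 1988). The minimum is 1-Lipschitz in $G$, so its variance is at most one.

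**(T5)** A standard Gaussian vector $g$ conditioned to lie in a half-space satisfies $\mathbb Ee^{\langle g-\mathbb Eg,v\rangle}\le e^{|v|^2/2}$ for all $v$ (Ledoux, 2001, Chapter 5).

### 4.2 The Expected Objective

We first identify examples which exert a definite pull on the solution. Consider the internal data $A$ of one task.

- If $n\tau>C_1$, call example $i$ *marked* when $s_i\le\tau/4$ and $|b_i|\le1/4$.
- If $n\tau\le C_1$, call it *marked* when it is critical at scale $\tau$.

In both cases, given any value $s_i\le\tau/4$, it is marked with probability $\asymp\psi(n\tau)^{K-1}$. The number of marked examples has mean $\asymp N$ and second moment at most $C(N+N^2)$.

For a unit vector $e\in M$ and independent standard normal $\zeta_i$, define $A'$ by

$$
a_i'=a_i+\big((\cos\theta-1)\langle a_i,e\rangle+\zeta_i\sin\theta\big)e.\tag{9}
$$

This is the sample seen by the subspace obtained from $M$ by rotating $e$ through the angle $\theta$ towards a fixed direction of $M^\perp$. Note that $|a_i'-a_i|\le\theta(|a_i|+|\zeta_i|)$.

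**Lemma 7.** *Let $n>K$. There are constants $C_1,\varepsilon$ and a number $\gamma\in[c,1]$ such that the following holds for all $u$, $e$ and $0\le\theta\le\varepsilon\tau$. Call example $i$ good if every minimizer $w$ for $A'$ satisfies*

$$
\langle a_i',w\rangle\le3\tau/4,\qquad\langle u,w\rangle\ge\gamma/2.
$$

*(i) Given that it is marked, example $i$ is good with probability at least $1-\gamma/16$.*

*(ii) Let $\theta=0$. Given that it is marked, and given $s_i$, with probability at least $1/2$ example $i$ is good and every maximizer in (5) has $\sum_j\lambda_js_j\ge\gamma^2\tau/8$.*

**Proof.** Take $i=1$ and $\varepsilon\le1/4$.

*The case $n\tau>C_1$.* We take $\gamma=1$. Write $w=(w_1,w')$ with $w_1=\langle u,w\rangle$, and let

$$
\Omega=\{w:|w|\le1,\ w_1\ge1/2,\ |w'|\le\tau\}.
$$

The expected loss of an unperturbed example is $\mathbb E(\tau-w_1s-|w'|g)_+$, with $g$ standard normal. It decreases in $w_1$ and increases in $|w'|$. Integrating over $s\in[0,\tau]$ shows that it exceeds its value at $u$ by $c\tau^2$ whenever $w_1=1/2$ or $|w'|=\tau$.

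On $\Omega$, both the perturbed and the unperturbed loss are bounded by

$$
H=\big(2\tau(1+|b|+|\zeta|)-s/4\big)_+,\qquad \mathbb EH^2\le C\tau^3.
$$

They differ by at most $\theta(|a|+|\zeta|)\mathbf 1\{H>0\}$, which has mean at most $C\theta\tau$. So the gap $c\tau^2$ persists for small $\varepsilon$.

By (T2), the total loss of examples $2,\dots,n$ has expected uniform deviation at most $C\tau\sqrt{n\tau}$ on $\Omega$. The total gap is at least $cn\tau^2$, and example 1 has loss at most $2\tau$ at $u$ if $|a_1'-a_1|\le\tau/4$. Choose $C_1$ large and $\varepsilon$ small. Then, with conditional probability at least $15/16$, we have $|a_1'-a_1|\le\tau/4$ and the total loss on the two boundary pieces exceeds that at $u$. By convexity all minimizers lie in $\Omega$, and example 1 is good.

For (ii), with probability at least $15/16$ some other example has $\tau/8\le s_j\le\tau/4$ and $|b_j|\le1/4$. When the minimizers lie in $\Omega$, this example has $\lambda_j=1$.

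*The case $n\tau\le C_1$.* Suppose that example 1 is critical and that

(a) $\rho(A')\ge\gamma\tau$;

(b) example 1 and its partners move by at most $\gamma\tau/16$;

(c) $\langle a_j',u\rangle\ge2\tau$ for all $j\ne1$.

The average of $u$ and the maximum-margin direction of $A'$ has no loss on the examples $j\ne1$, and loss at most $\tau-15\gamma\tau/32$ on example 1. So every minimizer has $\langle a_j',w\rangle\ge15\gamma\tau/32$ for all $j$. By (8) and (b),

$$
15\gamma\tau/32\le\langle a_1',w\rangle\le h\langle u,w\rangle+\gamma\tau/8.
$$

Since $0<h\le\tau/2$, example 1 is good. If $\theta=0$, then $\lambda_1=1$, so that $|\sum_j\lambda_ja_j|\ge\gamma\tau$ and

$$
\sum_j\lambda_js_j=\langle u,w\rangle\Big|\sum_j\lambda_ja_j\Big|\ge\gamma^2\tau/2.
$$

It remains to bound the probabilities. We use $\psi(\gamma n\tau)\le C\psi(\gamma)\psi(n\tau)$. In (ii) only (a) can fail, and by Lemmas 4 and 5 it does so with conditional probability at most $C\psi(\gamma)$.

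In (i), take $\varepsilon\le\gamma\le1/C_1$. Lemma 6 at margin $\gamma\tau$ bounds the unconditional failure probability of (a) by $CN(\gamma\tau)\le C\gamma\psi(\gamma)N$. By Lemma 5 and symmetry between the examples, its conditional failure probability is at most $C\gamma\psi(\gamma)$. Condition (b) fails with conditional probability at most $C\varepsilon/\gamma$, and it implies (c) for the partners. For any remaining example, failure of (c) requires $s_j\le2\theta(|b_j|+|\zeta_j|)$. These events have total conditional probability at most $Cn\theta\le C\varepsilon$. Choose $\gamma$ small, and then $\varepsilon$. ∎

Let $\bar m(\alpha)$ be the expectation of $m(A)$ for a sample at angle $\alpha$.

**Lemma 8.** *Let $n>K$. If $\sin\alpha\le L\tau$, then $\bar m(\alpha)-\bar m(0)\asymp\tau^{-1}N\sin^2\alpha$. Consequently,*

$$
\mathbb E[F(V)-F(M)]\asymp\tau^{-1}TN\,\Delta(V)^2\qquad\text{when }\Delta(V)\le L\tau.
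$$

*The same holds for $2\le n\le K$, with constants depending on $\tau$.*

**Proof.** Use the sign changes $s_i\mapsto\epsilon_is_i$ described after (6), which occur with probabilities $p_i=\Phi(-s_i\cot\alpha)$.

For the lower bound, let $\lambda$ maximize (5) before the changes. Put

$$
S=\sum_i\lambda_is_i,\qquad S'=\sum_i\lambda_i\epsilon_is_i,\qquad U=\Big|\sum_i\lambda_ia_i\Big|.
$$

Using the same $\lambda$ after the changes shows that $m$ increases by at least $(S^2-S'^2)/(2U)\ge0$, interpreted as zero if $U=0$. For $i\ne j$ we have $1-\mathbb E\epsilon_i\,\mathbb E\epsilon_j\ge2p_i$. Therefore

$$
\bar m(\alpha)-\bar m(0)\ge\sum_i\mathbb E\Big[p_is_i\,\frac{\lambda_i(S-\lambda_is_i)}U\Big].\tag{10}
$$

Suppose $s_i\le\gamma^2\tau/16$. On the event of Lemma 7(ii) we have $\lambda_i=1$, $S\ge2s_i$ and $S/U=\langle u,w\rangle\ge\gamma/2$. So (10) is at least

$$
cn\,\psi(n\tau)^{K-1}\int_0^{c\tau}s\,\Phi(-s\cot\alpha)\,ds\ge c\tau^{-1}N\sin^2\alpha.
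$$

For $2\le n\le K$, condition on $s_i\le\tau/2$ and use instead the event that all $|a_j|<\tau$ and $s_j\ge\tau/2$ for all $j\ne i$. Its probability is bounded below in terms of $K$ and $\tau$. On this event all $\lambda_j=1$, and the fraction in (10) is at least $1/(2K)$.

For the upper bound, keep a minimizer $w$ from before the changes, choosing the maximum-margin direction if $\rho(A)\ge\tau$. Changing the sign of $s_i$ increases its loss by at most $2s_i\mathbf 1\{\rho(A)\le\tau+2s_i\}$. By Lemma 4 and (6), the expected increase is at most

$$
Cn\int_0^\infty s\,e^{-s^2/(2\sin^2\alpha)}\,\psi(n(\tau+2s))^{K-1}ds\le C\tau^{-1}N\sin^2\alpha.
$$

The statement about $F$ follows from (3). ∎

### 4.3 Fluctuations of the Objective

Let $\widetilde F(V)$ be $F(V)-F(M)$ minus its expectation. We control it by differentiating along rotations, as in the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986).

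**Lemma 9.** *Let $\theta\le L\tau$ and $d\le x\le T$. With probability at least $1-e^{-x}$,*

$$
\sup_{\Delta(V)\le\theta}|\widetilde F(V)|\le C\theta\big(\sqrt{xTN}+x\big)+C\theta^2\tau^{-1}N\sqrt{xT}.
$$

*For each such $V$, the standard deviation of $\widetilde F(V)$ is at most $C\theta\sqrt{TN}+C\theta^2\tau^{-1}N\sqrt T$.*

**Proof.** Suppose that the Lipschitz function $m$ is differentiable at $A$, and fix a minimizer $w$. If $\lambda^h$ maximizes (5) at $A+hE$, then

$$
m(A+hE)\le m(A)-h\sum_i\lambda_i^h\langle E_i,w\rangle.
$$

As $h\downarrow0$, the limit points of $\lambda^h$ lie in the compact convex set of maximizers at $A$. By separation, $\nabla m(A)=(-\lambda_iw)_i$ for one of these maximizers.

If $\rho(A)>\tau$, then $\lambda=0$. In general $m(A)\ge0$ implies $\sum_i\lambda_i(\tau-s_i)\ge0$, whence

$$
|\lambda|^2\le\sum_i\lambda_i\le\sum_i\lambda_i(2-s_i/\tau)\le\Lambda.
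$$

Now let $V,V'$ be within distance $\theta$ of $M$. Rotate the principal vectors of $V$ into those of $V'$ at constant speed. This gives orthonormal frames $D_r$, $0\le r\le1$, whose ranges stay within $3\theta$ of $M$ and which satisfy

$$
D_r^\top\dot D_r=0,\qquad\|\dot D_r\|=\vartheta\le\tfrac\pi2\|P_V-P_{V'}\|.
$$

For one task let $A_r=(D_r^\top z_i)_i$. Each $A_r$ has a density. Thus, almost surely and for almost every $r$, the derivative of $m(A_r)$ is

$$
W_r=-\sum_i\lambda_i\langle z_i,\dot D_rw\rangle.
$$

Given $u$ and $A_r$, the components of the $z_i$ orthogonal to $D_r$ are independent Gaussians conditioned on half-spaces (unconditioned if $\alpha=0$). The lengths of their means are the summands of $\Gamma$. By (T5),

$$
\mathbb E\big[e^{|W_r|/(\sigma\vartheta)}-1\mid u,A_r\big]\le2\exp\Big(\frac\Lambda{2\sigma^2}+\frac\Gamma\sigma\Big)\mathbf 1\{\rho(A_r)\le\tau\}.
$$

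If $n\tau\le1$, take $\sigma=1$. Lemma 6 bounds the expectation by $p=CN$. If $n\tau>1$, take $\sigma=2(\sqrt{n\tau}+n\theta)=2(\sqrt N+\theta N/\tau)$. Lemma 6 and Hölder's inequality bound the expectation by $p=C$.

By Jensen's inequality in $r$, the same bounds hold with $m(A_1)-m(A_0)$ in place of $W_r$. This gives the variance bound. The matrices $P_V-P_M$ have rank at most $2K$ and norm at most $\theta$, so they satisfy the covering condition of (T3). This gives the uniform bound. ∎

### 4.4 Proof of the Upper Bounds

The next lemma confines the minimizers to a neighbourhood of $M$. To avoid extra logarithms, we apply the VC inequality only to data on which a wrong subspace fails with constant probability. Long (2003) uses this device for a single half-space.

**Lemma 10.** *Let $n>K$. The following is likely. For every $V$ with $\Delta(V)\ge C_2\tau_*$ and all $w_1,\dots,w_T\in V$, at least $cT\,N(\Delta(V))$ examples have $\langle z_{ti},w_t\rangle\le0$.*

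**Proof.** Take the $K$ spherical caps of radius $1/(2\sqrt K)$ around an orthonormal basis of $M$. For every $V$, some basis vector has distance at least $\Delta(V)/\sqrt K$ from $V$. All $u$ in its cap then satisfy

$$
\sin\alpha(u,V)\ge\Delta(V)/(2\sqrt K).\tag{11}
$$

It is likely that each cap contains at least $cT$ tasks. We condition on task vectors with this property.

Fix a cap and a dyadic scale $y\le1/2$. Consider the subspaces with $y\le\Delta(V)\le2y$ for which (11) holds on this cap. From the tasks in the cap we select disjoint $(K+1)$-tuples of examples, each within one task, by a rule which does not depend on $V$. We show that the projection of each tuple on $V$ contains the origin in its convex hull with conditional probability at least $c$.

*The case $y>\eta/n$.* Within each task, group the examples with $\langle z_i,u\rangle\le y$ into tuples, and condition on all values $\langle z_i,u\rangle$. The first coordinate of $P_Vz_i$ is then normal, with mean in $[0,y]$ and standard deviation $\sin\alpha\ge cy$. So the density of $P_Vz_i$ dominates a constant multiple of a symmetric density, and (T1) applies. The number of tuples per task has mean $\asymp ny\asymp N(y)$ and variance at most $CN(y)$.

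*The case $y\le\eta/n$.* From each task with a critical example at scale $y$, select that example, its partners, and the first remaining example. Give the critical example the index 1 and the last one the index 0. By Lemma 5, a task is selected with probability $\asymp N(y)$. Condition on the set of selected tasks.

Write $V=\{w+\Theta w:w\in M\}$ with $\Theta:M\to M^\perp$. Then $\|\Theta\|\le3y$ and $|\Theta u|\ge y/(2\sqrt K)$. Up to an invertible linear map, the projected examples are $\tilde a_j=a_j+\Theta^\top g_j$. With conditional probability at least $c$, all of the following hold:

$$
\langle\Theta^\top g_1,u\rangle\le-2Ky,\qquad|\Theta^\top g_1|\le C'y,\qquad|a_0-u|\le\eta,
$$

and $|\Theta^\top g_j|\le y$ for the other members of the tuple. Here $C'$ does not depend on $\eta$.

By (8), the vector $x=\tilde a_1+\sum_kt_k\tilde a_{j_k}$ then has $\langle x,u\rangle\le-y$ and $|x|\le(C'+2)y$. The vectors $\tilde a_0,\tilde a_{j_1},\dots,\tilde a_{j_{K-1}}$ are within $11\eta$ of $u,e_1,\dots,e_{K-1}$. For small $\eta$ we can therefore write

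$$
-x=\beta_0\tilde a_0+\sum_k\beta_k\tilde a_{j_k},\qquad\beta_0>0,\qquad|\beta_k|\le2|x|<\frac y{72K\eta}\le t_k.
$$

Thus $\tilde a_1+\beta_0\tilde a_0+\sum_k(t_k+\beta_k)\tilde a_{j_k}=0$, with positive coefficients.

*Uniformity in $V$.* In both cases the selected tuples are conditionally independent. By Chebyshev's inequality their number $Q$ is at least $cTN(y)$, except with probability $C/(TN(y))$.

A projected tuple contains the origin in its convex hull if its $K+1$ signed maximal minors have the same strict sign. For fixed $V$ the converse holds almost surely. These minors are polynomials of degree $K$ in a frame of $V$. By (T2) and Markov's inequality, every $V$ under consideration has at least $cQ$ such tuples, except with probability $C\sqrt{d/(TN(y))}$. Each such tuple contains an example with $\langle z_{ti},w_t\rangle\le0$.

By (4), the failure probabilities summed over caps and over dyadic $y\ge C_2\tau_*/2$ are at most $C/\sqrt{C_2}$. ∎

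**Proof of Theorem 1(ii) and of the upper bound in Theorem 2.** Theorem 1(ii) follows at once from Lemma 10 and (3).

Using $w=u$ gives $m(A)\le\tau\sum_i\mathbf 1\{s_i\le\tau,\ \rho(A)\le\tau\}$ for the internal data. By Lemma 4 and Markov's inequality, it is likely that $F(M)\le C\tau TN$. Each example counted in Lemma 10 contributes at least $\tau$ to $F(V)$. By (4), every minimizer therefore satisfies

$$
\Delta(V)\le C\max\{\tau,\tau_*\}.\tag{12}
$$

This proves the upper bound for $\tau\le\tau_*$.

Let $\tau>\tau_*$, so that $TN\ge d$. Consider the radii $\theta_j=2^jR(\tau)$ up to twice the bound (12). Since $N\le n\le d$, these have $j\le C\ln T$. On the shell $\theta_j/2\le\Delta(V)\le\theta_j$, Lemma 8 gives

$$
\mathbb E[F(V)-F(M)]\ge c\,4^j\tau d.
$$

Lemma 9 with $x=d+j$ gives, except with probability $e^{-d-j}$,

$$
|\widetilde F(V)|\le C(1+j)\,2^j\tau d+C\,4^j\tau d\sqrt{(d+j)/T}.
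$$

If $C_0$ is large and $j$ exceeds a constant, the second quantity is smaller than the first, and the shell contains no minimizer. Summing the failure probabilities, it is likely that every minimizer has $\Delta(V)\le CR(\tau)$. ∎

**Proof of Theorem 3.** Now $\tau\asymp N\asymp1$, and Lemmas 8 and 9 apply to all subspaces with $L=2/\tau$. The same argument on shells gives $\Delta(V)\le CR(\tau)\le C\sqrt{d/T}$. ∎

### 4.5 Proof of the Lower Bounds

We first show that the directions outside $M$ can be used to enlarge the margin.

**Lemma 11.** *It is likely that some subspace has margin at least $c_1\tau_*$.*

**Proof.** Let $w_t$ be the normalized sum of $u_t$ and the maximum-margin direction of the internal data $A_t$. Then

$$
\xi_{ti}:=\langle a_{ti},w_t\rangle\ge(s_{ti}+\rho(A_t))/2.
$$

By Lemma 4, the expected number of pairs $(t,i)$ with $\xi_{ti}\le y$ is at most $CTN(y)$, for every $y$. Let $r=2c_1\tau_*$ and let $h$ be standard normal. Since $\mathbb E(h+1-x)_+^2\le Ce^{-x}$ for $x\geq0$, (4) gives

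$$
\mathbb E\sum_{ti}(h+1-\xi_{ti}/r)_+^2\le CTN(r)\le Cc_1d.
$$

Put $l=\lfloor(d-K)/K\rfloor$. For small $c_1$ it is likely that the conditional expectation of this sum, given the internal data, is at most $l/4$. Condition on such data.

Embed $M\otimes\mathbb R^l$ isometrically in $M^\perp$, and define a matrix $G$ by $(Gv)_{ti}=\langle g_{ti},w_t\otimes v\rangle$. It is a standard Gaussian $nT\times l$ matrix. Apply (T4) to the nonnegative unit vectors, with $x=\mathbf 1-\xi/r$. The right-hand side is at least $\sqrt{l-1}-\sqrt l/2$. As $d\ge C_0$, it is likely that

$$
|G^\top\lambda|\ge\langle\lambda,\mathbf 1-\xi/r\rangle\qquad\text{for all }\lambda\ge0.
$$

By the minimax theorem, some $v$ with $|v|\le1$ satisfies $\xi+rGv\ge r\mathbf 1$. The vectors $w_t+r\,w_t\otimes v$ have norm at most 2 and lie in the $K$-dimensional subspace $\{w+r\,w\otimes v:w\in M\}$. This subspace has margin at least $r/2$. ∎

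Next we show that leaving $M$ lowers the objective by an amount of order $\tau d$. We then compare this with the gain available near $M$, a way of bounding an estimator's error from below which Chatterjee (2014) uses for least squares.

**Lemma 12.** *Let $n>K$ and $\tau\ge c_1\tau_*$. It is likely that $\min_VF(V)\le F(M)-c\tau d$.*

**Proof.** By (4) we have $TN\ge cd$, so that $R(\tau)\le C\tau$. Put $\theta=c_2R(\tau)$, with $c_2$ small enough that $\theta\le\varepsilon\tau$. Fix a unit vector $e\in M$.

Let $I$ be the set of marked examples in the tasks with $|u_t-e|\le\gamma/4$, and let $Q=|I|$. The set $I$ depends only on the internal data. Since $T$ and $TN$ are large, Chebyshev's inequality makes $Q\asymp TN$ likely. Let $v$ be the direction of $\sum_{I}g_{ti}$, and obtain $V$ from $M$ by replacing $e$ with $e\cos\theta+v\sin\theta$.

Split the Gaussian matrix with rows $g_{ti}$ into its component along $\mathbf 1_I/\sqrt Q$ and the orthogonal component. The two are independent, and $v$ depends only on the first. After adding one auxiliary normal variable, we can therefore write

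$$
\langle g_{ti},v\rangle=\zeta_{ti}+\kappa\,\mathbf 1\{(t,i)\in I\},\qquad\kappa=\frac{\chi-\bar\zeta}{\sqrt Q}.
$$

Here the $\zeta_{ti}$ are independent standard normal variables, independent of the internal data. The variable $\bar\zeta=Q^{-1/2}\sum_I\zeta_{ti}$ is standard normal, and $\chi^2$ is chi-squared with $d-K$ degrees of freedom. So $\kappa\asymp\sqrt{d/(TN)}$ is likely.

The samples seen by $V$ are thus the samples $A_t'$ of (9), with each example in $I$ shifted by $\beta e$, where $\beta=\kappa\sin\theta$. We have $0<\beta\le\tau/4$ if $c_2$ is small.

Before the shift, the pairs $(A_t,A_t')$ are distributed as for a fixed subspace at distance $\sin\theta$ from $M$. By Lemma 8 and the variance bound of Lemma 9, it is likely that

$$
\sum_tm(A_t')-F(M)\le Cc_2^2\,\tau d+Cc_2\,\tau\sqrt d.\tag{13}
$$

Keep the minimizers for the $A_t'$ and apply the shift. The loss of a good example in $I$ falls by at least $\beta\gamma/4$. The loss of any other example in $I$ rises by at most $\beta$. The net decrease is therefore at least $\beta\sum_t\Xi_t$, where $\Xi_t$ is $\gamma/4$ times the number of good examples of task $t$ in $I$, minus the number of its other examples in $I$.

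The $\Xi_t$ are independent. By Lemma 7(i) they have mean at least $cN$, and their second moments are at most $C(N+N^2)$. So it is likely that the decrease is at least $c\beta TN\ge c\,c_2\tau d$. This exceeds twice the right-hand side of (13) when $c_2$ is small and $d\ge C_0$. ∎

**Proof of Theorem 1(i), (iii) and of the lower bound in Theorem 2.** Let $\tau\ge c_1\tau_*$. By Lemma 8, and Lemma 9 with $x=d$, it is likely that

$$
F(V)\ge F(M)-Cc_3\,\tau d\qquad\text{whenever }\Delta(V)\le c_3R(\tau).
$$

For small $c_3$, Lemma 12 shows that no such $V$ is a minimizer. By (4) we have $R(\tau)\asymp R(\bar\tau)$ in this range of $\tau$. So (3) gives the lower bound for every minimizer.

By Lemma 11, a subspace of largest margin has $F(V)=0$ for all $\tau\le c_1\tau_*$. It is in particular a minimizer at $\tau=c_1\tau_*$, and so it has $\mathcal E(V)\ge c\tau_*$. This proves Theorem 1(iii) and the remaining case of Theorem 2.

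Lemma 11 is also the lower bound in Theorem 1(i). For the upper bound take $\tau=C_4\tau_*$, so that $TN\ge C_4d$. Every good example has loss at least $\tau/4$, so Lemma 7 gives $\bar m(0)\ge c\tau N$. Since $m(A)\le\tau\Lambda\mathbf 1\{\rho(A)\le\tau\}$, Lemma 6 gives $\mathbb E\,m(A)^2\le C\tau^2(N+N^2)$. Thus $F(M)\ge c\tau TN$ is likely. By (12) and Lemmas 8 and 9, it is then likely that

$$
\min_VF(V)\ge\tau TN\Big(c-C\sqrt{d/(TN)}-C\sqrt{d/T}\Big).
$$

This is positive when $C_4$ and $C_0$ are large. Hence no subspace has margin $C_4\tau_*$. ∎

## 5. Conclusion

In the half-space example, MTRL learns the representation much better than its general risk bound indicates, and its error can be determined up to constants at every margin. For $K\ge3$ the margin is essential even though the labels are noiseless. As it shrinks below $1/n$, most tasks stop contributing to the objective, and the rate in the number of tasks deteriorates from $T^{-1/2}$ to about $T^{-1/K}$.

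Three questions remain.

- *Dependence on $K$.* Our constants are not tracked in $K$. It would be useful to know the best margin when $K$ grows with $n$.
- *Other losses.* The sign changes of Section 3 show that $M$ minimizes the expected objective for every nonincreasing loss. Our rates above $\tau_*$ use convexity, so they do not cover the truncated hinge loss.
- *Other input distributions.* The same coupling uses rotational symmetry. We do not know which anisotropic distributions preserve consistency at fixed $n$.
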